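# A Short Proof of Monotonic Improvement and Nash Convergence in Multi-Agent Trust Region Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Sequential trust region learning gives cooperative multi-agent reinforcement learning (MARL) two guarantees: the joint return never decreases, and every limit point of training is a Nash equilibrium. Existing proofs rely on the TRPO performance bound or on the mirror learning framework, and then need a separate fixed-point analysis of the limit. In this paper, we derive both guarantees from one elementary inequality, the *one-state exchange lemma*, which compares an agent's new policy with the same policy altered at a single state. Inserting the old action distribution at that state gives monotonic improvement. Inserting a small step away from it gives convergence. The proof is self-contained and covers every initial distribution and every discount factor in $[0,1)$. It also yields a convergence rate, and a short addition shows that the update order need not be random when the discount factor is positive.

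## 1 Introduction

Trust region methods owe their place in reinforcement learning to a guarantee of monotonic improvement (Kakade & Langford, 2002; Schulman et al., 2015). The usual explanation is that a surrogate objective, penalised by a large multiple of a KL-divergence, bounds the true return from below.

Kuba et al. (2022a) carried this reasoning over to cooperative MARL. In their policy iteration procedure, from which HATRPO and HAPPO are derived, agents maximise penalised surrogates one after another in a random order. Their main result has two parts: the return is non-decreasing (their Theorem 2), and the limit points are Nash equilibria (their Theorem 3). A second route to such guarantees was later given by mirror learning (Kuba et al., 2022b;c; Zhong et al., 2024). Both routes prove convergence indirectly. They show that a limit point is a fixed point of a penalised update, remove the penalty by differentiation, and then appeal to Bellman optimality.

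In this paper, we prove both parts directly, for the original algorithm and under the original assumptions. Our starting point is that changing a policy at one state raises the max-KL penalty by at most the divergence at that state. It follows that the increase of the return is at least a constant times the squared best-response gap of the agent who updates first. The return is bounded, so the gaps tend to zero. We need no TRPO bound, no auxiliary notion of stationarity, no derivative and no optimality equation.

## 2 Preliminaries

We first fix the setting and recall the algorithm. We then describe what its existing analyses require.

### 2.1 Cooperative Markov Games and Notations

There are $n$ agents, a finite state space $\mathcal S$, finite action spaces $\mathcal A^i$, a transition kernel $P$, a common reward $r$, a discount factor $\gamma\in[0,1)$, and an arbitrary initial distribution $\rho^0$. We write $\pi^i(s)$ for the action distribution of agent $i$ at state $s$. Under a joint policy $\pi=(\pi^1,\dots,\pi^n)$ the agents draw their actions independently, and $\pi^{-i}$ denotes the policies of all agents but $i$. We keep the policy spaces of Kuba et al. (2022a).

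**Assumption 1.** For a fixed small $\eta>0$, let $\Delta^i$ be the set of distributions on $\mathcal A^i$ that give every action probability at least $\eta$. The policy space of agent $i$ is $\Pi^i=(\Delta^i)^{\mathcal S}$, and $\Pi=\prod_i\Pi^i$.

Let $V_\pi$ and $Q_\pi$ be the discounted value functions, $A_\pi=Q_\pi-V_\pi$ the advantage, and $J(\pi)=\mathbb E_{s\sim\rho^0}[V_\pi(s)]$ the return. The occupancy measure $\rho_\pi(s)=\sum_{t\ge0}\gamma^t\Pr_\pi(s_t=s)$ has total mass $1/(1-\gamma)$. For a joint policy $\sigma$, put

$$A_\pi(s;\sigma)\triangleq\mathbb E_{\boldsymbol a\sim\sigma(s)}[A_\pi(s,\boldsymbol a)],\qquad\text{so that}\qquad A_\pi(s;\pi)=0 .$$

We write $A_\pi(s;q,\sigma^{-i})$ when agent $i$ draws from $q\in\Delta^i$ instead. We fix $B>0$ with $B\ge 2\max|r|/(1-\gamma)$. It bounds the difference of any two values or returns.

**Definition 1.** The *best-response gap* of agent $i$ at $\pi$ is

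$$\operatorname{Gap}^i(\pi)\triangleq\sup_{\mu\in\Pi^i}J(\mu,\pi^{-i})-J(\pi)\ \ge 0 .$$

A joint policy is a *Nash equilibrium* if all its gaps are zero.

We use three standard facts, which are proved in Appendix A.

**Lemma 1.**

(a) *(Performance difference; Kakade & Langford, 2002.) For $\pi,\sigma\in\Pi$, we have $J(\sigma)-J(\pi)=\sum_s\rho_\sigma(s)A_\pi(s;\sigma)$.*

(b) *There are a set $\mathcal R\subseteq\mathcal S$ and a constant $c>0$ such that, for every $\pi\in\Pi$, $\rho_\pi\ge c$ on $\mathcal R$ and $\rho_\pi=0$ outside $\mathcal R$.*

(c) *$J$ is continuous on $\Pi$.*

### 2.2 The Sequential Trust Region Algorithm

At iteration $k$, the agents move from $\pi_k$ to $\pi_{k+1}$ in some order $i_1,\dots,i_n$. Let $\sigma_m$ be the joint policy after the first $m$ of them have moved, so that $\sigma_0=\pi_k$ and $\sigma_n=\pi_{k+1}$.

**Definition 2.** For $i=i_m$, the *local gain* of $q\in\Delta^i$ at state $s$, and the *realised gain* at $s$, are

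$$g^i_s(q)\triangleq A_{\pi_k}(s;q,\sigma_{m-1}^{-i})-A_{\pi_k}(s;\sigma_{m-1}),\qquad u^i_s\triangleq g^i_s\big(\pi^i_{k+1}(s)\big).$$

The index $k$ is suppressed in $\sigma$, $g$ and $u$. The function $g^i_s$ is affine and vanishes at $\pi^i_k(s)$. As a difference of two averages of $Q_{\pi_k}$, it is bounded by $B$.

Write $\mathrm D_{\rm KL}(p,q)=\sum_ap(a)\log\frac{p(a)}{q(a)}$ and $\mathrm D^{\max}_{\rm KL}(\pi^i,\mu)=\max_s\mathrm D_{\rm KL}(\pi^i(s),\mu(s))$.

> **Algorithm 1** (Kuba et al., 2022a). Start from any $\pi_0\in\Pi$. For $k=0,1,\dots$:
>
> 1. Set $\epsilon_k=\max_{s,\boldsymbol a}|A_{\pi_k}(s,\boldsymbol a)|$ and $C_k=4\gamma\epsilon_k/(1-\gamma)^2$.
> 2. Sample an order $i_1,\dots,i_n$, independently of the past.
> 3. For $i=i_1,\dots,i_n$ in turn, choose
>
> $$\pi^i_{k+1}\in\operatorname*{arg\,max}_{\mu\in\Pi^i}\Big[\sum_s\rho_{\pi_k}(s)\,g^i_s(\mu(s))-C_k\,\mathrm D^{\max}_{\rm KL}(\pi^i_k,\mu)\Big].\tag{1}$$

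The sum in (1) is exactly the surrogate $L^{i_{1:m}}_{\pi_k}(\pi_{k+1}^{i_{1:m-1}},\mu)$ of Kuba et al. Their surrogate averages $Q^{i_{1:m}}_{\pi_k}-Q^{i_{1:m-1}}_{\pi_k}$, where $Q^{I}_{\pi_k}$ is $Q_{\pi_k}$ with the agents outside $I$ integrated out under $\pi_k$. At state $s$, averaging over the new policies of $i_{1:m-1}$ and over $\mu$ gives $g^i_s(\mu(s))$.

Maximisers exist by compactness. Ties may be broken by any rule, assumed measurable when we take expectations. Note that $0\le C_k\le\bar C\triangleq4B/(1-\gamma)^2$.

### 2.3 Limitations of Existing Proofs

Kuba et al. (2022a) obtain monotonic improvement from the TRPO bound of Schulman et al. (2015), which they split across agents using an advantage decomposition and the subadditivity of $\mathrm D^{\max}_{\rm KL}$. The bound itself requires an estimate of how far the state distribution moves with the policy. For convergence, they prove continuity of $\rho_\pi$, $Q_\pi$ and the surrogate, and show that limit points are "trust-region stationary". They then differentiate the penalty and invoke Bellman optimality. This argument takes expectations along a random subsequence, and its differentiation step needs the state in question to have positive occupancy.

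Mirror learning avoids the TRPO bound by proving a penalised improvement inequality at every state. To do so, it writes the penalty as an average of per-state *drifts*. For the max-KL penalty, the average is taken against a point mass that moves with the candidate policy (Kuba et al., 2022b). The framework assumes a positive sampling distribution, and its convergence proof retains the fixed-point, differentiation and optimality steps.

One point in the convergence statement also needs care. Kuba et al. (2022a) do not say whether it concerns every realisation of the orders or almost every one. The next example, in the spirit of Powell (1973), shows that the distinction matters.

**Proposition 1.** *Let $0<\eta<1/2$. There is a one-state game with three agents and $\gamma=0$ in which a run of Algorithm 1 with the constant order $1,2,3$ has no Nash equilibrium among its limit points.*

Appendix B gives the example. We prove the almost sure statement for every $\gamma$ in Section 3, and the statement for every realisation whenever $\gamma>0$ in Section 4.

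## 3 Multi-Agent Trust Region Learning by One-State Exchange

Subsection 3.1 states the key inequality and deduces monotonic improvement. Subsection 3.2 applies the same inequality again to obtain convergence.

### 3.1 Monotonic Improvement Guarantee

Suppose that an agent replaces its maximiser by a distribution $q$ at one state $s$. The surrogate changes at $s$ alone. The penalty is a maximum of non-negative terms, so it grows by at most the new term. Since the replacement cannot raise the objective, we obtain the following lemma.

**Lemma 2 (One-State Exchange).** *For every iteration $k$, agent $i$, state $s\in\mathcal R$ and $q\in\Delta^i$,*

$$u^i_s\ \ge\ g^i_s(q)-\frac{C_k}{\rho_{\pi_k}(s)}\,\mathrm D_{\rm KL}\big(\pi^i_k(s),q\big).$$

The proof is in Appendix C.1. At $q=\pi^i_k(s)$ the right-hand side is zero, so no agent loses at any state of $\mathcal R$. The realised gains telescope to the joint advantage, and Lemma 1(a) gives the first guarantee.

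**Theorem 1** (Kuba et al., 2022a, Theorem 2)**.** *Every run of Algorithm 1 satisfies $J(\pi_{k+1})\ge J(\pi_k)$ for all $k$. More precisely,*

$$\delta_k\triangleq J(\pi_{k+1})-J(\pi_k)\ \ge\ c\sum_{s\in\mathcal R}\sum_{i=1}^nu^i_s,\qquad\text{and every term } u^i_s\text{ of this sum is non-negative}.\tag{2}$$

Appendix C.1 contains the details. The argument uses only that $C_k\ge0$. The particular coefficient inherited from TRPO plays no role.

### 3.2 Convergence Analysis

We now let $q$ be a step of size $t$ away from the old distribution. The gain is linear in $t$, while the divergence is at most quadratic. Any available gain therefore forces progress of the order of its square. The first agent in the order faces its teammates' old policies, so its local gains control its best-response gap.

**Lemma 3.** *Let $K=B+2\bar C/(c\eta)$ and $M=4K/\big(c(1-\gamma)^2\big)$. If agent $i$ updates first at iteration $k$, then*

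$$\operatorname{Gap}^i(\pi_k)^2\le M\delta_k .$$

The proof is in Appendix C.2. The increments $\delta_k$ sum to at most $B$, and each agent is first with a fixed positive probability. This gives the second guarantee.

**Theorem 2** (Kuba et al., 2022a, Theorem 3)**.** *Suppose that each order is drawn with a fixed positive probability. Then $(\pi_k)$ has a limit point and, almost surely, all its limit points are Nash equilibria. Moreover, if $\lambda_i>0$ is the probability that agent $i$ is first, then*

$$\sum_{k=0}^\infty\mathbb E\big[\operatorname{Gap}^i(\pi_k)^2\big]\le\frac{MB}{\lambda_i}.\tag{3}$$

This is also proved in Appendix C.2. Inequality (3) goes beyond the original statement. By Cauchy–Schwarz, it bounds the expected gap of agent $i$, averaged over the first $T$ iterations, by $\sqrt{MB/(\lambda_iT)}$. The constant is crude, since $c$ can be exponentially small in the size of the game.

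## 4 Arbitrary Update Orders

Theorems 1 and 2 do not depend on this section. Randomness entered above only because Lemma 3 concerns the first agent. When $\gamma>0$, the penalty ensures that, in an iteration with little progress, earlier updates barely change the local gains of later agents. Lemma 3 then extends to all agents.

**Theorem 3.** *Let $\gamma>0$. There is a constant $M'$ such that, for every sequence of orders and every choice of maximisers,*

$$\operatorname{Gap}^i(\pi_k)^2\le M'\delta_k\qquad\text{for all } i\text{ and }k.$$

*Hence every limit point of every run of Algorithm 1 is a Nash equilibrium.*

The proof is in Appendix D. By Proposition 1, the hypothesis $\gamma>0$ cannot be dropped.

## 5 Related Work

Algorithm 1 and its two guarantees are due to Kuba et al. (2022a). They are presented again by Zhong et al. (2024) and adapted to fairness objectives by Xu et al. (2026). Our telescoping sum over agents is an averaged form of the advantage decomposition of Kuba et al. (2021; 2022a).

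The closest argument to ours is that of mirror learning (Kuba et al., 2022b;c). The idea of resetting a maximiser to the old policy at one state, and so obtaining improvement without the TRPO bound, comes from there. Our proof of Theorem 1 is a pared-down version of it, in which the penalty is never distributed over states. The further step in Lemma 2 is to insert an arbitrary distribution and pay for it with a single KL term. This makes the exchange quantitative at every iteration, which removes the need to analyse the update at a limit point.

The remaining tools are classical. Balancing a linear gain against a quadratic loss along a mixture goes back to conservative policy iteration (Kakade & Langford, 2002). Charging squared optimality gaps to a bounded objective is standard in randomised coordinate methods (Nesterov, 2012) and Markov potential games (Leonardos et al., 2022; Ding et al., 2022).

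Le & Ta (2026) give an $O(1/\sqrt T)$ rate for a different sequential method, with a clipped surrogate and a reversed, state-averaged KL penalty. Their analysis includes fixed orders. Proposition 1 and Theorem 3 parallel a known contrast in optimisation: exact cyclic search can cycle (Powell, 1973), whereas a proximal term makes the limit points stationary (Grippo & Sciandrone, 2000).

## 6 Conclusion

Both guarantees of sequential trust region learning follow from testing each agent's maximiser against a change at one state. The resulting proof adds no assumptions, gives a rate, and shows that random ordering is unnecessary for $\gamma>0$. Like the original theorems, it concerns exact updates of tabular policies. Parameterised policies cannot in general be altered at a single state, so the neural versions of HATRPO and HAPPO would need another argument.

## Appendix A: Proofs of Preliminary Facts

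*Proof of Lemma 1.* (a) We have $A_\pi(s,\boldsymbol a)=r(s,\boldsymbol a)+\gamma\,\mathbb E[V_\pi(s')\mid s,\boldsymbol a]-V_\pi(s)$. Along a trajectory of $\sigma$, the values telescope:

$$\sum_s\rho_\sigma(s)A_\pi(s;\sigma)=\mathbb E_\sigma\sum_{t\ge0}\gamma^t\big[r(s_t,\boldsymbol a_t)+\gamma V_\pi(s_{t+1})-V_\pi(s_t)\big]=J(\sigma)-J(\pi).$$

(b) The number $\rho_\pi(s)$ is the sum, over finite paths $s_0,\boldsymbol a_0,\dots,s_t=s$, of the non-negative weights

$$\rho^0(s_0)\prod_{l<t}\gamma\,\pi(\boldsymbol a_l|s_l)\,P(s_{l+1}|s_l,\boldsymbol a_l).$$

Since $\pi(\boldsymbol a_l|s_l)\ge\eta^n$, each weight either vanishes for all $\pi\in\Pi$ or has a positive lower bound independent of $\pi$. Let $\mathcal R$ be the set of endpoints of paths of the second kind. Choose one such path for each state of $\mathcal R$, and let $c$ be the least of their finitely many lower bounds.

(c) $J$ is the uniform limit of the finite-horizon returns, which are polynomials in $\pi$. ∎

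## Appendix B: Proof of Proposition 1

Take $\mathcal A^1=\mathcal A^3=\{-1,1\}$, $\mathcal A^2=\{0,1\}$ and $r(\boldsymbol a)=a^1(a^2-\eta)a^3$, where superscripts on $a$ label agents. Put $b=1-2\eta>0$. Joint policies correspond to triples

$$x=\mathbb E[a^1]\in[-b,b],\qquad y=\mathbb E[a^2]-\eta\in[0,b],\qquad z=\mathbb E[a^3]\in[-b,b],$$

and $J=xyz$. Since $\gamma=0$, we have $C_k=0$ and $Q_{\pi_k}=r$. Thus (1) asks each agent for a best response to its teammates' latest policies.

Start from $(x,0,x)$ with $x=\pm b$. Agent 1 is indifferent and may move to $-x$. Agent 2 then maximises $-b^2y$ and stays at $y=0$. Agent 3 is indifferent and may move to $-x$. The iterates therefore alternate between $(b,0,b)$ and $(-b,0,-b)$. At both points, agent 2 has gap $b^3>0$. ∎

## Appendix C: Analysis of Algorithm 1

### C.1 Analysis of Improvement

*Proof of Lemma 2.* Let $\mu\in\Pi^i$ equal $q$ at $s$ and agree with $\pi^i_{k+1}$ elsewhere. Divergences are non-negative, so

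$$\mathrm D^{\max}_{\rm KL}(\pi^i_k,\mu)\le \mathrm D^{\max}_{\rm KL}(\pi^i_k,\pi^i_{k+1})+\mathrm D_{\rm KL}(\pi^i_k(s),q).$$

The objective in (1) is no larger at $\mu$ than at $\pi^i_{k+1}$. Hence

$$\rho_{\pi_k}(s)\big(g^i_s(q)-u^i_s\big)\le C_k\,\mathrm D_{\rm KL}(\pi^i_k(s),q).$$

Divide by $\rho_{\pi_k}(s)>0$. ∎

*Proof of Theorem 1.* Lemma 2 with $q=\pi^i_k(s)$ gives $u^i_s\ge0$ for $s\in\mathcal R$. By Definition 2, $u^{i_m}_s=A_{\pi_k}(s;\sigma_m)-A_{\pi_k}(s;\sigma_{m-1})$, so $\sum_iu^i_s=A_{\pi_k}(s;\pi_{k+1})$. By Lemma 1(a,b),

$$\delta_k=\sum_{s\in\mathcal R}\rho_{\pi_{k+1}}(s)\sum_iu^i_s\ \ge\ c\sum_{s\in\mathcal R}\sum_iu^i_s\ \ge\ 0.\qquad∎$$

### C.2 Analysis of Convergence

*Proof of Lemma 3.* Consider for the moment any agent $i$, a state $s\in\mathcal R$ and $q\in\Delta^i$. Put $p=\pi^i_k(s)$ and $p_t=p+t(q-p)\in\Delta^i$ for $t\in[0,1]$. Using $\log v\le v-1$, $p_t(a)\ge\eta$ and $\|q-p\|_2^2\le2$, we get

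$$\mathrm D_{\rm KL}(p,p_t)\le\sum_a\frac{p(a)^2}{p_t(a)}-1=\sum_a\frac{(p(a)-p_t(a))^2}{p_t(a)}\le\frac{2t^2}{\eta}.$$

As $g^i_s$ is affine and $g^i_s(p)=0$, we have $g^i_s(p_t)=t\,g^i_s(q)$. Inequality (2) and Lemma 2, applied to $p_t$, give

$$\delta_k/c\ \ge\ u^i_s\ \ge\ t\,g^i_s(q)-Kt^2 .$$

If $g^i_s(q)>0$, take $t=g^i_s(q)/(2K)$, which lies in $[0,1]$ because $g^i_s(q)\le B\le K$. The right-hand side becomes $g^i_s(q)^2/(4K)$. Whatever the sign of $g^i_s(q)$, we conclude that

$$g^i_s(q)\le2\sqrt{K\delta_k/c}.\tag{4}$$

Now let $i$ be the first agent. Then $g^i_s(q)=A_{\pi_k}(s;q,\pi_k^{-i})$. For every $\mu\in\Pi^i$, Lemma 1(a,b) and (4) yield

$$J(\mu,\pi_k^{-i})-J(\pi_k)=\sum_{s\in\mathcal R}\rho_{(\mu,\pi_k^{-i})}(s)\,A_{\pi_k}\big(s;\mu(s),\pi_k^{-i}\big)\le\frac{2\sqrt{K\delta_k/c}}{1-\gamma}=\sqrt{M\delta_k}.\qquad∎$$

*Proof of Theorem 2.* The order at iteration $k$ is independent of $\pi_k$. By Lemma 3 and $\delta_k\ge0$,

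$$\lambda_i\,\mathbb E\big[\operatorname{Gap}^i(\pi_k)^2\big]=\mathbb E\big[\mathbf 1\{i\text{ is first at iteration }k\}\operatorname{Gap}^i(\pi_k)^2\big]\le M\,\mathbb E[\delta_k].$$

Summing over $k$ and using $\sum_k\delta_k\le B$ proves (3). The series $\sum_k\operatorname{Gap}^i(\pi_k)^2$ thus has finite mean. So, almost surely, $\operatorname{Gap}^i(\pi_k)\to0$ for every $i$.

Limit points exist because $\Pi$ is compact. Fix a run in which all gaps tend to zero, and suppose $\pi_{k_j}\to\pi_*$. For every $i$ and $\mu\in\Pi^i$, Lemma 1(c) gives

$$J(\mu,\pi_*^{-i})-J(\pi_*)=\lim_j\big[J(\mu,\pi_{k_j}^{-i})-J(\pi_{k_j})\big]\le\lim_j\operatorname{Gap}^i(\pi_{k_j})=0 .$$

Hence $\pi_*$ is a Nash equilibrium. ∎

## Appendix D: Proof of Theorem 3

Put $D^j=\mathrm D^{\max}_{\rm KL}(\pi^j_k,\pi^j_{k+1})$. The objective in (1) vanishes at the old policy, so $C_kD^j\le\sum_{s\in\mathcal R}\rho_{\pi_k}(s)u^j_s$. Summing over $j$, and using $\rho_{\pi_k}(s)\le1/(1-\gamma)$ and (2), we get $C_k\sum_jD^j\le\delta_k/(c(1-\gamma))$. By the definition of $C_k$,

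$$\epsilon_k\sum_jD^j\le\frac{\delta_k}{4\gamma c}.\tag{5}$$

Fix $i=i_m$ and $s\in\mathcal R$. Let $d$ be the $\ell_1$-distance between the product distributions $\pi_k^{-i}(s)$ and $\sigma_{m-1}^{-i}(s)$. Pinsker's inequality states that $\|p-q\|_1^2\le2\,\mathrm D_{\rm KL}(p,q)$. Since the divergence is additive over products, $d^2\le2\sum_jD^j$. With (5) and $\epsilon_k\le B$, this gives

$$(2\epsilon_kd)^2\le\frac{2B\delta_k}{\gamma c}.$$

In the definition of $g^i_s(q)$, replace $\sigma_{m-1}^{-i}$ by $\pi_k^{-i}$. Each of the two terms changes by at most $\epsilon_kd$, and the second becomes $A_{\pi_k}(s;\pi_k)=0$. Inequality (4) was proved for every agent, so for all $q\in\Delta^i$,

$$A_{\pi_k}(s;q,\pi_k^{-i})\le g^i_s(q)+2\epsilon_kd\le\Big(2\sqrt K+\sqrt{2B/\gamma}\Big)\sqrt{\delta_k/c}.$$

Applying Lemma 1(a,b), as at the end of the proof of Lemma 3, gives $\operatorname{Gap}^i(\pi_k)^2\le M'\delta_k$ with

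$$M'=\frac{\big(2\sqrt K+\sqrt{2B/\gamma}\big)^2}{c(1-\gamma)^2}.$$

Since $\sum_k\delta_k\le B$, all gaps tend to zero on every run. The last paragraph of Appendix C.2 then shows that every limit point is a Nash equilibrium. ∎
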